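\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathrm{adv}}

\begin{document}

\title{Using decoy lists to build entropically secure ciphers with nearly shortest keys for known sources and convex families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how short the key of an entropically secure cipher with error-free decryption can be. Ryabko showed that $2\log(1/\epsilon)+4$ bits suffice for leakage $\epsilon$ when the distribution of messages is known. In this article we combine randomized coding with lists of decoy messages, and we prove matching lower bounds. For every known distribution, an explicit formula gives the optimal key length up to an additive constant; this length can be a small fraction of $2\log(1/\epsilon)$. For every family of distributions, every $\epsilon\le1/4$ and every $0<\eta\le1$, a convex program gives the optimal key length of a cipher that is both entropically secure and indistinguishable, up to $O(\log(2/\eta))$ bits and a factor $1+O(\eta+\epsilon)$ in the leakage. For convex families the same holds for entropic security alone. Finally, if leakage is measured by the guessing advantage, then the constant $+4$ can be replaced by $-1.886\ldots+o(1)$ as $\epsilon\to0$, and no smaller constant works for all distributions.
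\end{abstract}

\textbf{keywords:} information theory, cryptography, entropic security, indistinguishability, key length, lower bounds, randomization, homophonic coding.

\section{Introduction}

Shannon \cite{sh} proved that perfect secrecy requires a key about as long as the message. Russell and Wang \cite{rw} observed that a much shorter key is enough if the message is hard to predict and the adversary is allowed a small gain $\epsilon$ in guessing a function of it. This property is called entropic security. Dodis and Smith \cite{ds} achieved it for $n$-bit messages of min-entropy $t$ with $n-t+2\log(1/\epsilon)+O(1)$ key bits. Their lower bounds were about $n-t$ for general ciphers and $n-t+\log(1/\epsilon)-O(1)$ for public-coin ones. Li and El Gamal \cite{le} obtained the key length $n-t+2\log(1/\epsilon)+2$ with collision entropy in place of min-entropy, and proved a nearly matching converse for the stronger requirement of small maximal correlation.

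Knowledge of the source can replace high entropy. This idea underlies honey encryption \cite{jr}, which was connected with entropic security by Li, Tang and Zhang \cite{ltz}; see \cite{cheng} for recent optimality results under other security criteria. Ryabko \cite{r21} compressed and randomized the message before applying the Dodis--Smith cipher, and obtained a key of $2\log(1/\epsilon)+4$ bits for any known distribution. He later treated Markov chains \cite{r23a} and arbitrary families $P$ of distributions \cite{r23b}. The cipher of \cite{r23b} is entropically secure and indistinguishable, and its key has $\log S_P+2\log(1/\epsilon)+O(1)$ bits, where $S_P$ is the Shtarkov sum of the family. These are upper bounds, and they leave open how much key a given source really needs.

In this article we answer that question for ciphers with error-free decryption. For a known distribution the optimal key length is
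\[
\log\min_i\,\bigl(i+T_i^2/\epsilon^2\bigr)+O(1),
\]
where $T_i$ is the probability outside the $i$ most likely messages (Theorem~\ref{known}). For an arbitrary family, we replace the Shtarkov sum by the value of a convex program (Theorem~\ref{upper}). Up to a small change of the leakage and an additive term independent of the family, no entropically secure and indistinguishable cipher does better. If the family is convex, indistinguishability need not be assumed (Theorem~\ref{lower}). Theorem~\ref{entropy} evaluates the program for sources of given Shannon or R\'enyi entropy. Lastly, for the guessing advantage and $\epsilon\to0$, we show that the best possible constant in the bounds of \cite{ds,r21,r23b} is $-1.886\ldots$ (Theorem~\ref{exact}).

Several ingredients are borrowed. The randomized code is a homophonic code, as in \cite{gu,r21}. Using the secret to select an entry of a list appears in list-source codes \cite{lists} and honeywords \cite{hw}. We generate the list by two-point sampling \cite{cg} and analyse it with the variance formula for sampling with unequal probabilities \cite{hh}; related second-moment arguments are in \cite{ds,le}. Splitting a distribution into an $\ell_1$ part and an $\ell_2$ part is familiar from distribution testing \cite{bcg}. Our lower bounds use random test functions, as lower bounds for extractors do \cite{rt}, and they apply the Cauchy--Schwarz inequality to the set of possible decryptions, as in \cite{le}.

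\section{Definitions and preliminaries}

Let $\M=\{0,1\}^n$, $N=2^n$ and $\log=\log_2$. Alice's message $M$ has a distribution $p=(p_m)_{m\in\M}$ from a nonempty family $P$. The cipher may depend on $P$, and the adversary Eve knows $p$ itself.

A cipher with $K$ keys uses a key that is uniform on a $K$-element set and independent of $M$. Encryption may be randomized and produces a ciphertext $C$ in a finite set. Bob must always recover $M$ as a function of $C$ and the key. The key length is the real number $\log K$. In our ciphers the key only masks a position in a list, so a binary word of $\lceil\log K\rceil$ bits can be used instead. We write $W(c|m)$ for the probability that $m$ is encrypted as $c$, averaged over the key, and $L(c)$ for the set of decryptions of $c$ under all keys. Thus
\begin{equation}\label{list}
|L(c)|\le K,\qquad W(c|m)=0\quad\text{for } m\notin L(c).
\end{equation}

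The next two definitions are those of \cite{ds}, stated for families as in \cite{r23b}.

\begin{definition}
A cipher is $\epsilon$-entropically secure for $P$ if, for every $p\in P$ and every adversary $A$, there is a random guess $\hat A$, independent of $M$, such that for all $f:\M\to\{0,1\}^*$
\begin{equation}\label{es}
|\Pr\{A(C)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon .
\end{equation}
\end{definition}

\begin{definition}
A cipher is $\delta$-indistinguishable for $P$ if there is a random ciphertext $G$ such that $|\Pr\{C\in E\}-\Pr\{G\in E\}|\le\delta$ for every $p\in P$ and every set $E$ of ciphertexts.
\end{definition}

In Section~\ref{secexact} we also use the guessing advantage, as in \cite{le}:
\[
\adv(p)=\max_f\Bigl(\max_A\Pr\{A(C)=f(M)\}-\max_z\Pr\{f(M)=z\}\Bigr).
\]
The inequality $\adv(p)\le\epsilon$ is equivalent to (\ref{es}) with $\hat A$ allowed to depend on $f$. In particular, it follows from $\epsilon$-entropic security.

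Put $p^{\max}_m=\sup_{p\in P}p_m$ and $S_P=\sum_m p^{\max}_m$. The result to be improved is the following. Our proofs do not use it.

\begin{theorem}[Ryabko \cite{r21,r23b}]\label{old}
Let $0<\epsilon<1$. For every single distribution there is an $\epsilon$-entropically secure cipher with key length $2\log(1/\epsilon)+4$. For every family $P$ there is an $\epsilon$-entropically secure and $\epsilon$-indistinguishable cipher with key length $\log S_P+2\log(1/\epsilon)+O(1)$.
\end{theorem}

\section{The suggested method}

The ciphertext will describe a list that contains the message, and the key will hide its position. Some messages are always in the list. The others are sampled, with frequencies that we are free to choose. We first describe the cipher for arbitrary frequencies and then optimize them.

\subsection{Randomized codes}

Fix a set $H\subseteq\M$ and weights $r_m\ge0$ for $m\notin H$. If $H=\M$ we use the one-time pad, which satisfies all the bounds below. Otherwise put
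\[
R=\sum_{m\notin H}r_m,\qquad \ell=\lceil R\rceil+1,\qquad Q=2^{\,n+\lceil\log\ell\rceil},
\]
and let $\F$ be the field with $Q$ elements.

Assign to the messages $m\notin H$ disjoint subsets of $\F$ of sizes $\lfloor Qr_m/\ell\rfloor+1$. This is possible, since the sizes add up to at most $Q(\ell-1)/\ell+N\le Q$. Give the remaining elements to any one message outside $H$. We obtain a decoding map $\phi:\F\to\M\setminus H$ with
\begin{equation}\label{w}
w_m:=|\phi^{-1}(m)|/Q>r_m/\ell .
\end{equation}

\subsection{The cipher}

Fix distinct $\omega_1,\dots,\omega_\ell\in\F$. A pair $y=(y_0,y_1)\in\F^2$ describes the list that consists of
\[
x_j(y)=\phi(y_0+y_1\omega_j),\qquad j=1,\dots,\ell,
\]
followed by the elements of $H$ in a fixed order. Its length is
\begin{equation}\label{K}
K=|H|+\ell\le |H|+R+2 .
\end{equation}
The key $k$ is a uniform residue modulo $K$. Alice encrypts $m$ as follows.

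i) If $m\in H$, she lets $j$ be its position in the list and chooses $y$ uniformly.

ii) If $m\notin H$, she chooses $j\in\{1,\dots,\ell\}$, $x\in\phi^{-1}(m)$ and $y_1\in\F$ uniformly and independently, and puts $y_0=x-y_1\omega_j$.

iii) She sends $C=(y,\ j+k\bmod K)$.

Bob recovers $j$ and computes the $j$th entry of the list, which is $m$. Neither party writes out the list. The ciphertext has at most $2n+3\lceil\log K\rceil$ bits.

\begin{claim}\label{leak}
Let $p_m=u_m+v_m$ for $m\notin H$, where $u_m,v_m\ge0$ and $v_m=0$ whenever $r_m=0$. Let $G$ be a uniform ciphertext independent of $M$. Then, with $0/0=0$, for all $A$ and $f$
\begin{equation}\label{leakeq}
|\Pr\{A(C)=f(M)\}-\Pr\{A(G)=f(M)\}|\le\sum_{m\notin H}u_m+\Bigl(\sum_{m\notin H}\frac{v_m^2}{r_m}\Bigr)^{1/2}.
\end{equation}
The same bound holds for $|\Pr\{C\in E\}-\Pr\{G\in E\}|$ for every set $E$.
\end{claim}

{\it Proof.} By conditioning on its coins we may assume that $A$ is deterministic. The second component of $C$ is uniform and independent of $(M,y)$. Hence the density of the encryption of $m$ with respect to the law of $G$ is $1$ for $m\in H$, and is
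\[
Z_m=\frac1{\ell w_m}\sum_{j=1}^{\ell}\one\{x_j(y)=m\}
\]
for $m\notin H$. With expectations taken over $G$, the difference in (\ref{leakeq}) equals
\[
\sum_{m\notin H}(u_m+v_m)\,\E\bigl[(Z_m-1)\one\{A(G)=f(m)\}\bigr].
\]
Each expectation is a difference of two probabilities, so the terms with $u_m$ contribute at most $\sum u_m$ in absolute value. The terms with $v_m$ add up to $\E X_{A(G)}$, where
\[
X_z=\sum_{m\notin H:\,f(m)=z}v_m(Z_m-1).
\]
For uniform $y$, the entries $x_j(y)$ are pairwise independent and have distribution $w$. The variable $X_z$ is the centred average of the function $m\mapsto\one\{f(m)=z\}v_m/w_m$ over these entries. Therefore $\E X_z^2\le\sum_{m\notin H:\,f(m)=z}v_m^2/(\ell w_m)$. Since $|\E X_{A(G)}|\le(\sum_z\E X_z^2)^{1/2}$, inequality (\ref{leakeq}) follows from (\ref{w}). For the last assertion take $f\equiv1$ and $A=\one_E$. \hfill$\square$

{\it Comment 1.} The choice $H=\emptyset$, $u=0$, $r_m=p_m^{\max}/\epsilon^2$ already gives both properties of Theorem~\ref{old} with at most $S_P/\epsilon^2+2$ keys.

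\subsection{The choice of the weights}

For $q\in[0,1]^{\M}$ and $\epsilon>0$ define
\[
F_\epsilon(p,q)=\sum_{m:\,p_m>0}\frac{(1-q_m)\,p_m^2}{p_m+\epsilon q_m}
\]
and
\begin{equation}\label{kappa}
\kappa(P,\epsilon)=\min\Bigl\{\sum_m q_m:\ q\in[0,1]^{\M},\ F_\epsilon(p,q)\le\epsilon\ \text{ for all }p\in P\Bigr\}.
\end{equation}
One may think of $q_m$ as the probability that $m$ appears in the list. Each term of $F_\epsilon$ is continuous and convex in $q_m$, and $q\equiv1$ is feasible. So (\ref{kappa}) is a convex program and its minimum is attained. Its value does not increase with $\epsilon$.

\begin{theorem}\label{upper}
Let $P$ be any family, $\epsilon>0$ and $0<\eta\le1$. There is a cipher with at most $9\eta^{-2}\kappa(P,\epsilon)+2$ keys that is $(1+\eta)\epsilon$-entropically secure and $(1+\eta)\epsilon$-indistinguishable for $P$.
\end{theorem}

{\it Proof.} Let $q$ be optimal in (\ref{kappa}) and let $\theta=\eta/3$. Take $H=\{m:q_m\ge\theta\}$ and $r_m=q_m/\theta^2$. Then $|H|+R\le\theta^{-2}\sum_mq_m$, and (\ref{K}) bounds the number of keys.

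For $p\in P$ and $m\notin H$ put
\[
u_m=\frac{p_m^2}{p_m+\epsilon q_m},\qquad v_m=\frac{\epsilon p_mq_m}{p_m+\epsilon q_m},
\]
with $u_m=v_m=0$ if $p_m=0$. Since $1-q_m>1-\theta$ outside $H$, feasibility gives $\sum u_m\le\epsilon/(1-\theta)$. Also $v_m^2/q_m\le\epsilon u_m$. Thus the right side of (\ref{leakeq}) is at most
\[
\frac{\epsilon}{1-\theta}+\frac{\theta\epsilon}{\sqrt{1-\theta}}\le\frac{1+\theta}{1-\theta}\,\epsilon\le(1+\eta)\epsilon .
\]
Claim~\ref{leak} now gives both properties, with $\hat A=A(G)$. \hfill$\square$

\section{Optimality of the key length}

The lower bounds in this section apply to all ciphers as defined in Section~II, whatever their ciphertext length or complexity.

\subsection{Consequences of entropic security}

Let $\mu_c$ be the conditional distribution of $M$ given $C=c$. By (\ref{list}) it vanishes outside $L(c)$. We write $\langle a,p\rangle=\sum_ma_mp_m$.

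\begin{claim}\label{nec}
Let a cipher be $\epsilon$-entropically secure for $P$, and let $p\in P$. For every set $E$ of ciphertexts and every $a\in[0,1]^{\M}$,
\begin{equation}\label{cov}
\bigl|\E[\one_E(C)\,\langle a,\mu_C-p\rangle]\bigr|\le\epsilon .
\end{equation}
Moreover,
\begin{equation}\label{l2}
\E\|\mu_C-p\|_2\le4\sqrt2\,\epsilon .
\end{equation}
If $P$ is convex, the cipher is $2\epsilon$-indistinguishable for $P$.
\end{claim}

{\it Proof.} Apply (\ref{es}) to $A=\one_E$ and put $b=\Pr\{\hat A=1\}$, so that $\Pr\{\hat A=0\}\le1-b$. Choosing $f(m)=\one\{W(E|m)\ge b\}$, we obtain
\begin{equation}\label{med}
\sum_mp_m|W(E|m)-b|\le\epsilon .
\end{equation}
The expectation in (\ref{cov}) equals $\sum_mp_m(a_m-\langle a,p\rangle)(W(E|m)-b)$, so (\ref{cov}) follows.

For $\sigma\in\{-1,1\}^{\M}$, apply (\ref{cov}) with $a=(1+\sigma)/2$ to the sets where $\langle\sigma,\mu_c-p\rangle$ is positive and where it is negative. This gives $\E|\langle\sigma,\mu_C-p\rangle|\le4\epsilon$. The Khintchine inequality \cite{sz} states that the average of $|\langle\sigma,x\rangle|$ over all $\sigma$ is at least $\|x\|_2/\sqrt2$ for every real vector $x$. Averaging over $\sigma$ proves (\ref{l2}).

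Finally, let $P$ be convex and $p,p'\in P$. Inequality (\ref{med}) for $(p+p')/2$ gives, for a suitable $b$,
\[
\Bigl|\sum_m(p_m-p'_m)W(E|m)\Bigr|\le\sum_m(p_m+p'_m)|W(E|m)-b|\le2\epsilon .
\]
So $G$ can be the ciphertext under any fixed $p'\in P$. \hfill$\square$

\subsection{Families of distributions}

\begin{theorem}\label{lower}
Let $P$ be any family, $\epsilon>0$, $0\le\delta\le1/2$ and $0<\eta\le1$. If a cipher with $K$ keys is $\epsilon$-entropically secure and $\delta$-indistinguishable for $P$, then
\[
K\ge2^{-10}\eta^3\,\kappa\Bigl(P,\frac{(1+\eta)\epsilon}{1-\delta}\Bigr).
\]
If $P$ is convex and $\epsilon\le1/4$, this holds with $\delta=2\epsilon$ for every $\epsilon$-entropically secure cipher.
\end{theorem}

{\it Proof.} The second assertion follows from the first and Claim~\ref{nec}. For the first, put $\gamma=(1+\eta)\epsilon/(1-\delta)$ and $\lambda=2^{10}/\eta^3$. With $G$ from Definition~2, let
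\[
g_m=\Pr\{m\in L(G)\},\qquad q_m=\min\{1,\lambda g_m\}.
\]
By (\ref{list}), $\sum q_m\le\lambda K$. It is therefore enough to show that $F_\gamma(p,q)\le\gamma$ for all $p\in P$.

Suppose that $D=F_\gamma(p,q)>\gamma$ for some $p\in P$, and let $M$ have this distribution. Define
\[
a_m=\frac\gamma D\cdot\frac{(1-q_m)p_m}{p_m+\gamma q_m},
\]
with $a_m=0$ if $p_m=0$. Then $0\le a_m\le1$, $\langle a,p\rangle=\gamma$ and $a_mq_m\le p_m/\gamma$. If $a_m>0$, then $q_m<1$ and so $g_m=q_m/\lambda\le1/\lambda$. Hence
\begin{equation}\label{two}
\sum_ma_m^2g_m\le\frac1\lambda,\qquad \sum_ma_mp_mg_m\le\frac\gamma\lambda .
\end{equation}
Put $s=\eta^2/72$ and
\[
E=\Bigl\{c:\sum_{m\in L(c)}a_m^2\le s\Bigr\},\qquad \psi(c)=\one_E(c)\sum_{m\notin L(c)}a_mp_m .
\]
We estimate $\E\psi(C)$ in two ways.

By (\ref{two}) and Markov's inequality, $\Pr\{G\notin E\}\le1/(\lambda s)$. Using (\ref{two}) again,
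\[
\E\psi(G)\ge\gamma\Bigl(1-\frac1\lambda-\frac1{\lambda s}\Bigr)\ge\gamma\Bigl(1-\frac{73\eta}{1024}\Bigr)\ge\gamma\Bigl(1-\frac\eta{14}\Bigr).
\]
Since $0\le\psi\le\gamma$, indistinguishability and $\delta\le1/2$ give
\begin{equation}\label{big}
\E\psi(C)\ge\gamma\Bigl(1-\delta-\frac\eta{14}\Bigr)\ge\gamma(1-\delta)\Bigl(1-\frac\eta7\Bigr)\ge\Bigl(1+\frac{5\eta}7\Bigr)\epsilon .
\end{equation}

On the other hand, $\mu_c$ vanishes outside $L(c)$, so
\[
\sum_{m\notin L(c)}a_mp_m=\sum_{m\in L(c)}a_m(\mu_c(m)-p_m)-\langle a,\mu_c-p\rangle .
\]
For $c\in E$, the sum on the right is at most $\sqrt s\,\|\mu_c-p\|_2$ by the Cauchy--Schwarz inequality. Now (\ref{cov}) and (\ref{l2}) yield
\[
\E\psi(C)\le4\sqrt{2s}\,\epsilon+\epsilon=\Bigl(1+\frac{2\eta}3\Bigr)\epsilon ,
\]
which contradicts (\ref{big}). \hfill$\square$

{\it Comment 2.} Let $\epsilon\le1/4$. Then $\kappa(P,\epsilon)\ge1/2$, because $\sum q_m<1/2$ implies $F_\epsilon(p,q)\ge1/(2+\epsilon)>\epsilon$ by the Cauchy--Schwarz inequality. Let $k^*$ be the least key length of a cipher that is $\epsilon$-entropically secure and $\epsilon$-indistinguishable for $P$. Theorems~\ref{upper} and \ref{lower} give, for every $P$ and $0<\eta\le1$,
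\begin{equation}\label{main}
\log\kappa\Bigl(P,\frac{(1+\eta)\epsilon}{1-2\epsilon}\Bigr)-3\log\frac1\eta-10\ \le\ k^*\ \le\ \log\kappa\Bigl(P,\frac{\epsilon}{1+\eta}\Bigr)+2\log\frac1\eta+4 .
\end{equation}
For convex $P$, the same bounds hold when only entropic security is required.

\subsection{A known distribution}

For a single distribution, which is the setting of \cite{r21}, the answer is explicit and the leakage need not be changed. Let $T_i$ be the total probability of all but the $i$ most probable messages, and put
\[
J(p,\epsilon)=\min_{0\le i\le N}\bigl(i+T_i^2/\epsilon^2\bigr).
\]

\begin{theorem}\label{known}
For every distribution $p$ and $0<\epsilon<1$, the least number $K^*$ of keys of an $\epsilon$-entropically secure cipher for $\{p\}$ satisfies
\[
J(p,\epsilon)/64\le K^*\le J(p,\epsilon)+2 .
\]
\end{theorem}

{\it Proof.} Let $i$ attain the minimum. Let $H$ consist of the $i$ most probable messages, and take $r_m=T_ip_m/\epsilon^2$ and $u=0$. Then $R=T_i^2/\epsilon^2$ and the right side of (\ref{leakeq}) is at most $\epsilon$. The upper bound follows from (\ref{K}).

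Now take any $\epsilon$-entropically secure cipher with $K$ keys. Put $g_m=\Pr\{m\in L(C)\}$, $H=\{m:g_m>1/4\}$ and $i=|H|$. By (\ref{list}), $i\le4K$. Since $\E\mu_C=p$ and $\mu_C$ vanishes outside $L(C)$,
\[
\frac34T_i\le\sum_{m\notin H}p_m(1-g_m)=\E\sum_{m\in L(C)\setminus H}(\mu_C(m)-p_m)\le\sqrt K\,\E\|\mu_C-p\|_2 .
\]
By (\ref{l2}), $T_i^2/\epsilon^2\le512K/9$. Hence $J(p,\epsilon)\le4K+512K/9<64K$. \hfill$\square$

{\it Comment 3.} Taking $i=0$ shows that $K^*\le\epsilon^{-2}+2$ for all $p$, against $16\epsilon^{-2}$ in Theorem~\ref{old}. The saving can be much larger. For the Zipf law, the $i$th probability is proportional to $i^{-s}$. If $s>1$ is fixed, then $T_i$ is of order $(i+1)^{1-s}$ for $i\le N/2$. So for $N\ge\epsilon^{-2}$ the optimal key length is $\frac2{2s-1}\log(1/\epsilon)+O_s(1)$. For $s=2$ this is asymptotically one third of the length in Theorem~\ref{old}.

\subsection{Sources of given entropy}

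Let $h_1(p)$ be the Shannon entropy, and let $h_\alpha(p)=(1-\alpha)^{-1}\log\sum_mp_m^\alpha$ for $\alpha>1$.

\begin{theorem}\label{entropy}
Let $1\le d\le n$, and let $k^*$ be the least key length of an $\epsilon$-entropically secure cipher for $P=\{p:h_\alpha(p)\ge n-d\}$.

i) If $1<\alpha\le2$ and $0<\epsilon\le1/8$, then $k^*=\min\{n,\ d+\frac\alpha{\alpha-1}\log(1/\epsilon)\}+O_\alpha(1)$.

ii) If $\alpha=1$, then $k^*=(1+o(1))\min\{n,d/\epsilon\}$ as $d\to\infty$ and $\epsilon\to0$.
\end{theorem}

{\it Proof.} The family is convex, so (\ref{main}) applies. The one-time pad gives $k^*\le n$. For the other upper bounds we take $q\equiv\lambda/N$, where we may assume $\lambda\le N$. Then
\begin{equation}\label{sym}
F_\epsilon(p,q)\le\sum_mp_m\min\Bigl\{1,\frac{Np_m}{\epsilon\lambda}\Bigr\}.
\end{equation}
In case i), $\min\{1,x\}\le x^{\alpha-1}$, so (\ref{sym}) is at most $(2^d/(\epsilon\lambda))^{\alpha-1}$. Thus $\kappa(P,\epsilon)\le2^d\epsilon^{-\alpha/(\alpha-1)}$, and we use (\ref{main}) with $\eta=1$.

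In case ii), $\sum p_m\log(Np_m)\le d$, and each term is at least $-1/N$. By Markov's inequality, $\Pr\{\log(Np_M)>y\}\le(d+1)/y$ for $y>0$. Fix $0<\eta<1$ and take $y=(d+1)/((1-\eta)\epsilon)$ and $\lambda=2^y/(\eta\epsilon^2)$. Then (\ref{sym}) is at most $\epsilon$, so $\kappa(P,\epsilon)\le\lambda$. The upper bound follows from (\ref{main}), since $\eta$ is arbitrary.

For the lower bounds, let $0<\gamma<\beta\le1$ and write $\kappa=\kappa(P,\gamma)$. The program (\ref{kappa}) is convex and invariant under permutations of $\M$, so $q\equiv\kappa/N$ is optimal. Let $p$ be the mixture of the uniform distribution on a set of $b$ messages, with weight $\beta$, and the uniform distribution on $\M$. If $p\in P$, the terms of these $b$ messages give
\[
\gamma\ge F_\gamma(p,q)\ge\frac{(1-\kappa/N)\,\beta}{1+\kappa b/N}\ge\beta\Bigl(1-\frac{2\kappa b}N\Bigr).
\]
Suppose that $x\ge1$ and that $p\in P$ whenever $N/b\le x$. Taking $b=\lceil N/x\rceil$, we get
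\begin{equation}\label{spike}
\kappa(P,\gamma)\ge\tfrac14(1-\gamma/\beta)\min\{N,x\}.
\end{equation}

In case i), put $\rho=(\alpha-1)/\alpha$. Membership in $P$ means that the $L_\alpha$ norm of $Np$ under the uniform distribution is at most $2^{d\rho}$. For our mixture this norm is at most $1+\beta(N/b)^\rho$. So we can take $\gamma=4\epsilon$, $\beta=8\epsilon$ and $x=((2^{d\rho}-1)/\beta)^{1/\rho}$. Here $\log x=d+\rho^{-1}\log(1/\epsilon)+O_\alpha(1)$. If $x<1$ the lower bound is trivial. Otherwise it follows from (\ref{spike}) and (\ref{main}) with $\eta=1$.

In case ii), concavity of entropy gives $n-h_1(p)\le\beta\log(N/b)$, so we can take $x=2^{d/\beta}$. Use (\ref{spike}) and (\ref{main}) with $\gamma=(1+\eta)\epsilon/(1-2\epsilon)$ and $\beta=(1+\eta)\gamma$, where $\eta>0$ is fixed and arbitrarily small. \hfill$\square$

{\it Comment 4.} In case ii), the mixtures with $b=1$ and $\beta=d/n$ show that $S_P\ge Nd/n$. The key of Theorem~\ref{old} then has about $n$ bits, however small $d/\epsilon$ is compared with $n$.

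\subsection{The exact constant}\label{secexact}

We now measure leakage by the guessing advantage. Let $S\ge1$, and let $\pi$ be a distribution with finite support on $\{1,2,\dots\}$. A \emph{label} is a random variable equal to $z\ge1$ with probability $\pi_z/S$, and to $0$ otherwise. Let $\nu_z$ count the value $z$ among $K$ independent labels, and put
\[
\Gamma(K,S)=\sup_\pi\Bigl(\frac SK\,\E\max_{z\ge1}\nu_z-\max_z\pi_z\Bigr).
\]
(Expected maximum loads also occur in the analysis of message recovery in \cite{jr}.)

Let $e_j$ be the expected maximum of $j$ independent standard normal variables. We need the constant
\begin{equation}\label{cstar}
c_*=\max_{j\ge1}\frac{e_j}{\sqrt j}=\frac{e_5}{\sqrt5}=0.5200\ldots,\qquad 2\log c_*=-1.886\ldots
\end{equation}
To locate the maximum, we use $e_1=0$ and the values of $e_2,\dots,e_9$ tabulated to five decimals in \cite{ha}:
\[
0.56419,\ \ 0.84628,\ \ 1.02938,\ \ 1.16296,\ \ 1.26721,\ \ 1.35218,\ \ 1.42360,\ \ 1.48501 .
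\]
The increments $e_{j+1}-e_j=\int\Phi^j(1-\Phi)$ decrease, where $\Phi$ is the normal distribution function. Hence $e_j\le1.486+0.062(j-9)<\sqrt j/2$ for $9\le j\le23$. For $j\ge24$ the standard bound $e_j\le\sqrt{2\ln j}$ gives $e_j<0.52\sqrt j$. This proves (\ref{cstar}).

\begin{theorem}\label{exact}
Let $K\ge1$ be an integer.

i) If $S_P\le S$, there is a cipher with $K$ keys such that $\adv(p)\le\Gamma(K,S)$ for all $p\in P$.

ii) Let $0\le t\le n$ be an integer and $S=2^{n-t}$. For every cipher with at most $K$ keys there is a distribution $p$ with $\max_mp_m\le2^{-t}$ and $\adv(p)\ge\Gamma(K,S)-3\cdot2^{-t/2}$.

iii) $\Gamma(K,S)=(c_*+o(1))\sqrt{S/K}$ as $K/S\to\infty$, uniformly in $S\ge1$.

Consequently, as $\epsilon\to0$, advantage at most $\epsilon$ is achieved for every family $P$ with key length
\begin{equation}\label{sharp}
\log S_P+2\log(1/\epsilon)+2\log c_*+o(1).
\end{equation}
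This length is necessary for the family of all distributions of min-entropy at least $t$, provided that $t$ is an integer and $\epsilon^22^t\to\infty$.
\end{theorem}

{\it Proof.} i) We use a list with independent entries. Put $w=p^{\max}/S_P$, so that $p_m\le Sw_m$. Alice places $M$ at a uniform position of a list $x=(x_1,\dots,x_K)$ and draws the other entries independently from $w$. She sends the list, together with the position masked by the key.

Fix $p\in P$ and $f$, number the values of $f$ by positive integers, and let $\pi$ be the distribution of $f(M)$. The joint probability of the list $x$ and the event $f(M)=z$ is
\[
w_{x_1}\cdots w_{x_K}\cdot\frac1K\sum_j\one\{f(x_j)=z\}\frac{p_{x_j}}{w_{x_j}} .
\]
Now let all $x_j$ be independent with law $w$. Independently for each $j$, give position $j$ the value $f(x_j)$ with probability $p_{x_j}/(Sw_{x_j})$, and $0$ otherwise. These values are $K$ independent labels. By the last formula, Eve's best probability of success is
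\[
\frac SK\,\E\max_{z\ge1}\E[\nu_z\mid x]\le\frac SK\,\E\max_{z\ge1}\nu_z .
\]

ii) Fix $\pi$, and let the values $f(m)$, $m\in\M$, be independent labels. Put $B=\{m:f(m)\ne0\}$ and $\tilde p=2^{-t}\one_B$. Let $p$ be uniform on $B$ if $|B|\ge2^t$, and otherwise uniform on some set of $2^t$ messages that contains $B$. Then $\max p_m\le2^{-t}$ and $\|p-\tilde p\|_1=|2^{-t}|B|-1|$. Since $|B|$ is binomial with mean $2^t$, we have $\E\|p-\tilde p\|_1\le2^{-t/2}$. Moreover,
\begin{equation}\label{V}
\adv(p)\ge\sum_c\max_{z\ge1}\sum_{m:f(m)=z}2^{-t}W(c|m)-\max_{z\ge1}2^{-t}|f^{-1}(z)|-2\|p-\tilde p\|_1 ,
\end{equation}
because replacing $p$ by $\tilde p$ changes each of the two success probabilities by at most $\|p-\tilde p\|_1$.

The variable $2^{-t}|f^{-1}(z)|$ has mean $\pi_z$ and variance at most $2^{-t}\pi_z$. Bounding the largest deviation by the Euclidean norm of all deviations, we see that the second maximum in (\ref{V}) has expectation at most $\max\pi_z+2^{-t/2}$.

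For independent labels $\xi_1,\dots,\xi_K$, the function
\[
\Psi(a_1,\dots,a_K)=\E\max_{z\ge1}\sum_ja_j\one\{\xi_j=z\}
\]
is convex and symmetric. Averaging over permutations gives $\Psi(a)\ge K^{-1}(\sum_ja_j)\,\E\max_{z\ge1}\nu_z$ for $a\ge0$. By (\ref{list}), we can apply this for each $c$ to the numbers $W(c|m)$, $m\in L(c)$, padded with zeros. As $\sum_{c,m}W(c|m)=N$, the first term of (\ref{V}) has expectation at least $(S/K)\E\max_{z\ge1}\nu_z$.

Take expectations in (\ref{V}) and then the supremum over $\pi$. This proves ii), since the continuous function $\adv$ attains its maximum on $\{p:\max p_m\le2^{-t}\}$.

iii) Consider any sequence of triples $(K,S,\pi)$ with $\Lambda=K/S\to\infty$. Order each $\pi$ so that $\pi_1\ge\pi_2\ge\cdots$. Put $Y_z=(\nu_z-\Lambda\pi_z)/\sqrt\Lambda$ for $z\ge1$. The expression in the definition of $\Gamma$, multiplied by $\sqrt\Lambda$, is
\[
V=\E\max_{z\ge1}\bigl(Y_z-\sqrt\Lambda(\pi_1-\pi_z)\bigr).
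\]
We show that $\limsup V\le c_*$. Passing to a subsequence, we may assume that $1/S\to\tau$ and that every $\pi_z$ converges. Let $\theta=\lim\pi_1$. The formulas for binomial moments give
\[
\E Y_z^2\le\pi_z,\qquad \E Y_z^4\le3\pi_z^2+\pi_z/\Lambda .
\]
If $\theta=0$, then $V\le(\sum_z\E Y_z^4)^{1/4}\le(3\pi_1+1/\Lambda)^{1/4}\to0$.

Let $\theta>0$, and let $j$ be the number of indices $z$ with $\pi_z\to\theta$. Then $j\theta\le1$ and $\Delta=\sqrt\Lambda(\pi_1-\pi_{j+1})\to\infty$. Since $|Y_z|\le\|Y\|_2$ for all $z$, and $\max\{0,2x-\Delta\}\le x^2/\Delta$,
\[
V\le\E\max_{z\le j}Y_z+\E\max\{0,2\|Y\|_2-\Delta\}\le\E\max_{z\le j}Y_z+1/\Delta .
\]
The vector $(Y_1,\dots,Y_j)$ is a sum of independent centred vectors whose coordinates are bounded by $\Lambda^{-1/2}$. By the Lindeberg central limit theorem, it converges in law to a centred normal vector with covariances $\theta\one\{z=z'\}-\tau\theta^2$. The second moments are bounded, so the expected maxima converge too. Adding one independent centred normal variable of variance $\tau\theta^2$ to all coordinates of the limit leaves the expected maximum unchanged, and makes the coordinates independent with variance $\theta$. Hence
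\[
\E\max_{z\le j}Y_z\to\sqrt\theta\,e_j\le e_j/\sqrt j\le c_* .
\]
For $\pi$ uniform on five values, the same computation gives $V\to c_*$. This proves iii).

For the final assertions, fix $0<\eta<1$. By i) and iii), $\lceil(1+\eta)c_*^2S_P/\epsilon^2\rceil$ keys suffice once $\epsilon$ is small. The family of min-entropy at least $t$ has $S_P=2^{n-t}$. If $2^{-t/2}=o(\epsilon)$, then ii) and iii), applied with $K=\lfloor(1-\eta)c_*^2S_P/\epsilon^2\rfloor$, show that eventually every cipher with at most $K$ keys has advantage above $\epsilon$ for some distribution in this family. \hfill$\square$

{\it Comment 5.} A known distribution has $S_P=1$, and $t=n$ is the case of the uniform distribution. So, for the advantage, $2\log(1/\epsilon)-1.886\ldots+o(1)$ is the best key length that is valid for all known distributions. The cipher that attains it sends a list of $Kn$ bits. The cipher of Section~III has a short ciphertext, and for small $\epsilon$ its key length exceeds (\ref{sharp}) by less than two bits.

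{\it Comment 6.} The lower bound in Theorem~\ref{exact} also holds for Definition~1. It therefore rules out the key length $n-t+2\log(1/\epsilon)-5$ stated in \cite[Theorem 4.2]{ts}. That value comes from a conversion of indistinguishability into entropic security which is quoted with the leakage divided by $8$, as it also is in \cite[Theorem 2]{r21}. The conversion cannot hold in that form, and we have not used it.

\section{Conclusion}

The key that a source needs is governed by how often each message must appear among the possible decryptions of a ciphertext. This gives the optimal key length up to an additive constant for every known distribution. It also gives the two-sided bound (\ref{main}) for every convex family, and for every family when indistinguishability is required as well.

Two questions remain open. First, we have not characterized entropic security alone for nonconvex families. The quantity $\kappa$ cannot be the answer there: for the family of all point masses, Definition~1 holds without any key, while $\kappa$ is of order $N$ for $\epsilon\le1/4$. Second, the constant in (\ref{sharp}) is exact for the guessing advantage. For the two-sided inequality (\ref{es}) with one guess $\hat A$ for all $f$, Comment~1 and Theorem~\ref{exact} only place the best constant between $-1.886\ldots$ and $0$.

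\end{document}
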